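\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The convergence radius of inexact Newton-like methods\\ with shortest steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The affine invariant convergence radii known for inexact Newton-like methods require the forcing term to be smaller than $1/\chi$, where $\chi$ is the condition number of the preconditioned derivative. We remove this requirement for the method that takes the shortest step passing the residual test, and we find the exact order of its worst-case radius. Let $n$ be the dimension and $m=\min\{n,\lfloor 2+\log_2\chi\rfloor\}$. For every forcing term in $(0,1)$, the radius under a majorant condition with majorant function $f$ has order $(f'+1)^{-1}(1/\sqrt m)$. Under the affine invariant Lipschitz condition, and under Smale's condition, it has order $1/\log m$. Thus it is bounded below independently of $\chi$ in each fixed dimension, and in high dimension it decays like $1/\log\log\chi$.\\

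\noindent
\textsc{AMSC: 49M15, 65H10, 90C30.}
\end{abstract}

\section{Introduction}\label{sec:int}
Let $\Omega\subseteq\R^n$ be open, let $F:\Omega\to\R^n$ be continuously differentiable, and let $x_*$ be a zero of $F$ at which $F'$ is invertible. An inexact Newton-like method sets $x_{k+1}=x_k+S_k$, where $S_k$ is any vector that passes the residual test
\begin{equation}\label{eq:test}
\|P(F(x_k)+B_kS_k)\|\le\theta_k\|PF(x_k)\|.
\end{equation}
Here $B_k$ is an invertible approximation of $F'(x_k)$, $P$ is an invertible preconditioner and $\theta_k$ is the forcing term. For $B_k=F'(x_k)$, Dembo, Eisenstat and Steihaug \cite{DES} proved local convergence whenever $\theta_k\le\theta<1$, without estimating the radius. Estimates in terms of affine invariant data are due to Ypma \cite{Yp}, Morini \cite{Mo}, Chen and Li \cite{CL}, and, under a majorant condition, Ferreira and Gon\c calves \cite{FG}. These allow a variable preconditioner $P_k$, but they need
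\begin{equation}\label{eq:small}
\theta_k\cond(P_kF'(x_k))\le\vartheta<1 .
\end{equation}
The final section of \cite{FG} notes that this can be too severe for badly conditioned problems. Its analogue is still assumed in the later extensions \cite{FGO,Go}.

Without \eqref{eq:small}, the test \eqref{eq:test} admits bad steps very close to $x_*$. Take $F(s,t)=(s-s^2/2,\chi t)$ with $\chi\ge1$, $x_*=0$, $P=I$ and $B_0=F'(x_0)$. At $x_0=(0,2/(\theta\chi))$, the step that leads to the other zero $(2,0)$ passes the test with $\theta_0=\theta$. For large $\chi$, however, this step is far longer than the test demands. This suggests a question: \emph{what is the convergence radius, with no restriction like \eqref{eq:small}, if we always take the shortest admissible step?} In other words, we consider, in the Euclidean norm,
\begin{equation}\label{eq:method}
x_{k+1}=x_k+S_k,\qquad
S_k=\operatorname{argmin}\big\{\|S\|:\ \|P(F(x_k)+B_kS)\|\le\theta_k\|PF(x_k)\|\big\}.
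\end{equation}

For $B_k=F'(x_k)$ and $\theta_k\equiv\theta$, this is Hanke's regularizing Levenberg--Marquardt scheme \cite{Ha}, applied to $PF$. Hanke obtains a radius of order $1/C$ when
$$
\|P(F(y)-F(x)-F'(x)(y-x))\|\le C\|y-x\|\,\|P(F(y)-F(x))\|.
$$
If we only know an affine invariant Lipschitz constant $K$ of $F'$ and $\chi=\cond(PF'(x_*))$, then $C$ can be as large as $K\chi/2$, as $PF(s,t)=(s,\chi(t+Ks^2/2))$ shows. So this result gives a radius of order $1/(K\chi)$. Later analyses of the scheme and its variants, such as \cite{INN,Ji,LMS}, also use hypotheses that are not invariant under $F\mapsto AF$. Invariant hypotheses appear in \cite{DEnS,Ka}, together with source conditions or for methods that are regularized towards the initial point. As far as we know, the dependence of the radius of \eqref{eq:method} on $\chi$ has not been determined.

We determine it up to constant factors. The relevant parameter is
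\begin{equation}\label{eq:m}
m:=\min\{n,\lfloor 2+\log_2\chi\rfloor\},\qquad\text{where }\chi\ge\cond(PF'(x_*)).
\end{equation}
For each $\theta\in(0,1)$, the worst-case radius has the following order as $m\to\infty$.
\begin{center}
\begin{tabular}{ll}
\hline
Hypothesis & Order of the radius\\
\hline
majorant condition with majorant function $f$ & $(f'+1)^{-1}(1/\sqrt m)$\\
majorant condition with $f(t)=Kt^2/2-t$ & $1/(K\sqrt m)$\\
affine invariant Lipschitz condition with constant $K$ & $1/(K\log m)$\\
Smale's condition with constant $\gamma$ & $1/(\gamma\log m)$\\
\hline
\end{tabular}
\end{center}
The lower bounds have absolute constants and hold for all forcing sequences bounded away from $1$. In particular, the radius $1/(K\chi)$ is improved to $1/(K\log\log\chi)$, which is the best order valid in all dimensions. The hypotheses in the second and third lines give the same radius in \cite{FG}, but here they give different orders. We also find the accuracy needed in $B_k$: a relative error of order $1/\sqrt m$ is tolerated, and no larger order is, even for linear $F$.

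Section~\ref{sec:aux} fixes the notation and collects auxiliary facts. Section~\ref{sec:maj} states the two theorems for the majorant condition, which are proved in Sections~\ref{sec:len}--\ref{sec:cyc}. Section~\ref{sec:spec} treats the Lipschitz and Smale conditions and derives the table. Section~\ref{sec:fin} discusses the scope of the results.

\subsection{Notations and auxiliary results}\label{sec:aux}
The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm, and $\cond(A)=\|A\|\|A^{-1}\|$. We write $B(a,r)$ and $B[a,r]$ for open and closed balls. The first lemma is the usual description of a Levenberg--Marquardt step.

\begin{lemma}\label{lem:kkt}
Let $L$ be invertible, $b\ne0$ and $0<\theta<1$. Then $S$ is the shortest vector with $\|b+LS\|\le\theta\|b\|$ if and only if
$$
\|b+LS\|=\theta\|b\|\quad\text{and}\quad S=-tL^T(b+LS)\ \text{ for some }t>0 .
$$
\end{lemma}
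\begin{proof}
We minimize $\|S\|^2$ over an ellipsoid with nonempty interior, so the Lagrange conditions are necessary and sufficient. The multiplier is positive because $S=0$ is not feasible.
\end{proof}

Given an invertible matrix $Q$, we describe a step of \eqref{eq:method} by
\begin{equation}\label{eq:not}
G=Q^{-1}F,\quad A=PQ,\quad J_k=Q^{-1}B_k,\quad w_k=G(x_k)+J_kS_k,\quad v_k=-J_k^{-T}S_k .
\end{equation}
Then $\|Aw_k\|\le\theta_k\|AG(x_k)\|$, and Lemma~\ref{lem:kkt} gives
\begin{equation}\label{eq:alt}
w_k=0\qquad\text{or}\qquad v_k=t_kA^TAw_k\ \text{ with }t_k>0 .
\end{equation}
The exact step is admissible. This fact and the triangle inequality give, respectively,
\begin{equation}\label{eq:basic}
\|S_k\|\le\|J_k^{-1}G(x_k)\|,\qquad (1-\theta_k)\|AG(x_k)\|\le\|AJ_kS_k\|.
\end{equation}

Two classical results are used in Section~\ref{sec:quad}.

\begin{proposition}[Hilbert's inequality, {\cite[Theorem 294]{HLP}}]\label{pr:hil}
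Every finite matrix with entries $1/(k-j)$ for $j\ne k$ and zero diagonal has norm at most $\pi$.
\end{proposition}

\begin{proposition}[Ramanujan's integral, see \cite{As}]\label{pr:ram}
Let $\nu>1$ and $E(\lambda)=\prod_{j\ge1}(1+\nu^{-j}\lambda)^{-1}$. For non-integer $z$ with $\operatorname{Re}z>0$,
$$
M(z):=\int_0^\infty\lambda^{z-1}E(\lambda)\,d\lambda=\frac{\pi\nu^z}{\sin\pi z}\prod_{j\ge1}\frac{1-\nu^{z-j}}{1-\nu^{-j}} .
$$
\end{proposition}

\section{Local convergence under majorant condition}\label{sec:maj}
As in \cite{FG}, a \emph{majorant function} is a continuously differentiable $f:[0,R)\to\R$ such that
\begin{itemize}
\item[\bf h1)] $f(0)=0$ and $f'(0)=-1$;
\item[\bf h2)] $f'$ is convex and strictly increasing.
\end{itemize}

\begin{theorem}\label{th:maj}
Let $F(x_*)=0$ with $F'(x_*)$ invertible. Let $f$ be a majorant function and $\kappa:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}$. Suppose that
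\begin{equation}\label{eq:maj}
\big\|F'(x_*)^{-1}[F'(x)-F'(x_*+\tau(x-x_*))]\big\|\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|)
\end{equation}
for $\tau\in[0,1]$ and $x\in B(x_*,\kappa)$. With $m$ as in \eqref{eq:m}, put
$$
\delta:=\frac1{50\sqrt m},\qquad \rho:=\sup\{t\in[0,R):f'(t)+1\le\delta\},\qquad \sigma:=\frac15\min\{\kappa,\rho\}.
$$
Let $x_0\in B(x_*,\sigma)$, and suppose that at every step
$$
0\le\theta_k\le\theta<1,\qquad \|B_k^{-1}F'(x_k)-I\|\le\delta .
$$
Then the sequence \eqref{eq:method} is well defined, satisfies $\|x_k-x_*\|\le3\|x_0-x_*\|$, and converges to $x_*$.
\end{theorem}

The order $1/\sqrt m$ cannot be improved in either of the two places where $\delta$ occurs.

\begin{theorem}\label{th:cyc}
For each $\theta\in(0,1)$ there are constants $C$ and $p_0$ with the following property. Let $p\ge p_0$ be an integer, $f$ a majorant function, and $r\in(0,R)$ with $f'(r)+1\ge C/\sqrt p$. Then there is a $C^\infty$ map $F:\R^{p+3}\to\R^{p+3}$ with the unique zero $x_*=0$, satisfying \eqref{eq:maj} and $\cond F'(0)=500^p$, such that, for $P=I$ and $\theta_k\equiv\theta$:
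\begin{itemize}
\item[\bf i)] method \eqref{eq:method} with $B_k=F'(x_k)$ has a periodic orbit in $B(0,3r)\setminus\{0\}$;
\item[\bf ii)] the same orbit is generated by \eqref{eq:method} for the linear map $x\mapsto F'(0)x$, with matrices $B_k$ satisfying $\|B_k^{-1}F'(0)-I\|\le C/\sqrt p$.
\end{itemize}
\end{theorem}

In all proofs we take $x_*=0$.

\subsection{The length of the orbit}\label{sec:len}
Gupta, Balakrishnan and Ramdas \cite{GBR} showed that gradient curves of a convex quadratic with condition number $\chi^2$ have length at most of order $\sqrt m$ times the initial distance to the minimizer. We need a bound of this kind that survives perturbations. It comes from the following norm.

\begin{proposition}\label{pr:norm}
Let $\cond(A)\le2\chi$. There is a norm $\Phi$ on $\R^n$ with $\|y\|\le\Phi(y)\le\sqrt m\|y\|$ such that, if $w=0$ or $v=tA^TAw$ with $t>0$, then
$$
\Phi(w+v)\ge\Phi(w)+\tfrac12\|v\|,\qquad \|w+v\|\ge\|w\|.
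$$
\end{proposition}
\begin{proof}
Let $\lambda$ be the least eigenvalue of $A^TA$. Group the eigenvalues according to the intervals $[4^j\lambda,4^{j+1}\lambda)$. At most $m$ groups are nonempty. Let $y^j$ be the orthogonal projection of $y$ on the spectral subspace of group $j$, and put $\Phi(y)=\sum_j\|y^j\|$. The bounds on $\Phi$ and the case $w=0$ are clear.

In the other case, $\ip vw\ge0$ gives the second inequality. Also $\|v^j\|^2\le t4^{j+1}\lambda\ip{v^j}{w^j}$ and $t4^j\lambda\|w^j\|^2\le\ip{v^j}{w^j}$. Hence $\ip{v^j}{w^j}\ge\|v^j\|\|w^j\|/2$, and so $\|w^j+v^j\|\ge\|w^j\|+\|v^j\|/2$. Now sum over $j$.
\end{proof}

\begin{lemma}\label{lem:len}
Use the notation \eqref{eq:not} with $\cond(PQ)\le2\chi$, and let $\epsilon=1/(20\sqrt m)$. Let $x_a,\dots,x_b$ be consecutive iterates in a convex set $Z\subseteq\Omega$. If $\|G'-I\|\le\epsilon$ on $Z$ and $\|J_k-I\|\le\epsilon$ for $a\le k<b$, then
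$$
\sum_{k=a}^{b-1}\|S_k\|\le5\sqrt m\,\|x_b-x_a\|,\qquad \|G(x_b)\|\le2\|G(x_a)\|.
$$
\end{lemma}
\begin{proof}
Put $y_k=G(x_k)$. Since $S_k=-J_k^Tv_k$, we have $\|S_k\|\le(1+\epsilon)\|v_k\|$ and
$$
y_k-(w_k+v_k)=(J_kJ_k^T-I)v_k,\qquad y_{k+1}-w_k=\int_0^1[G'(x_k+tS_k)-J_k]S_k\,dt .
$$
The norms of these two vectors add up to at most $(2\epsilon+\epsilon^2+2\epsilon(1+\epsilon))\|v_k\|\le5\epsilon\|v_k\|$. By \eqref{eq:alt} and Proposition~\ref{pr:norm},
$$
\Phi(y_{k+1})\le\Phi(y_k)-\big(\tfrac12-5\epsilon\sqrt m\big)\|v_k\|=\Phi(y_k)-\tfrac14\|v_k\|,\qquad
\|y_{k+1}\|\le\|y_k\|+5\epsilon\|v_k\|.
$$
Thus $\sum\|v_k\|\le4(\Phi(y_a)-\Phi(y_b))$. It follows that
$$
\sum\|S_k\|\le4(1+\epsilon)\Phi(y_a-y_b)\le4(1+\epsilon)^2\sqrt m\|x_a-x_b\|\le5\sqrt m\|x_a-x_b\|,
$$
and that $\|y_b\|\le\|y_a\|+20\epsilon\Phi(y_a)\le2\|y_a\|$.
\end{proof}

\subsection{Proof of Theorem \ref{th:maj}}\label{sec:pf}
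\begin{proof}
Take $Q=F'(0)$, $r=\|x_0\|$, $Z=B[0,5r]$ and $\epsilon=1/(20\sqrt m)$. Condition \eqref{eq:maj} with $\tau=0$ gives $\|G'-I\|\le\delta$ on $Z$. Hence $0.95\|x\|\le\|G(x)\|\le1.05\|x\|$ there. If $x_k\in Z$ and $M_k=B_k^{-1}F'(x_k)$, then
$$
\|J_k-I\|=\|(G'(x_k)-M_k)M_k^{-1}\|\le2\delta/(1-\delta)\le\epsilon .
$$
Suppose that $x_0,\dots,x_k\in Z$. Lemma~\ref{lem:len} gives $\|G(x_k)\|\le2.1r$. So both $\|x_k\|$ and, by \eqref{eq:basic}, $\|S_k\|$ are at most $2.1r/0.95\le2.5r$. Therefore $x_{k+1}\in Z$. By induction the sequence is well defined and $\|x_k\|\le3r$.

Lemma~\ref{lem:len} now shows that $\sum_k\|S_k\|<\infty$. The second inequality in \eqref{eq:basic} gives $G(x_k)\to0$, so $x_k\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:cyc}}\label{sec:cyc}
The essential part of the orbit moves in the simplex $\Sigma=\{u\in\R^p:u_i\ge0,\ \sum_iu_i=1\}$. A step removes mass mainly from a few coordinates. Returning this mass evenly to all $p$ coordinates changes the step by a relative amount of order $1/\sqrt p$. We show that such a change can be caused by the derivative of an admissible map.

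In this subsection, constants in $O(\cdot)$ depend only on $\theta$, and $p$ is large in terms of $\theta$. Put
$$
\epsilon=1/\sqrt p,\qquad c=(1-\theta)^8/16,\qquad A_1=\operatorname{diag}(4,4^2,\dots,4^p).
$$
For $u\in\Sigma$, fix an index $j$ that maximizes $8^ju_j$, and define
$$
t=c\,16^{-j},\qquad g=u-(I+tA_1^2)^{-1}u,\qquad d=\|g\|.
$$

\begin{lemma}\label{lem:simplex}
We have $0\le g_i\le u_i$ for all $i$, and
$$
c\,16^{-p}/2\le d\le1,\qquad \sum_ig_i\le6d/c,\qquad \|A_1(u-g)\|\ge\theta\|A_1u\|.
$$
\end{lemma}
\begin{proof}
We have $g_i=u_i\,c16^{i-j}/(1+c16^{i-j})$ and $u_i\le8^{j-i}u_j$. Hence $g_i\le2^{-|i-j|}u_j$ and $\sum_i g_i\le3u_j$. Also $d\ge g_j\ge cu_j/2$ and $u_j\ge8^{-p}/p\ge16^{-p}$. This proves all claims but the last.

For $i\le j$ we have $g_i\le cu_i$. For $i>j$, the inequality $y/(1+y)\le y^{1/8}$ gives $4^ig_i\le c^{1/8}2^{-(i-j)/2}4^ju_j$. Therefore $\|A_1g\|^2\le(c^2+c^{1/4})\|A_1u\|^2\le(1-\theta)^2\|A_1u\|^2$.
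\end{proof}

Write the points of $\R^{p+3}$ as $(s,u,z)\in\R\times\R^p\times\R^2$, and let
$$
A(s,u,z)=(5^{-p}s,\ A_1u,\ 100^pz),\qquad \mathbf e=(0,0,(1,0)).
$$
Note that $\cond A=500^p$.

\begin{lemma}\label{lem:nodes}
There is a finite nonempty set $\mathcal N$ of points $(p^2,\xi)$, with $\xi\in\R^{p+2}$ and $\|\xi\|\le2$, that has the following property. For each $x\in\mathcal N$ there is a matrix $J_x$ with
$$
\|J_x-I\|=O(\epsilon),\qquad J_xx=x+\epsilon p^2\mathbf e,
$$
such that the shortest $S$ with $\|A(x+J_xS)\|\le\theta\|Ax\|$ satisfies $x+S\in\mathcal N$.
\end{lemma}
\begin{proof}
\emph{The points.} For $u\in\Sigma$ and a unit vector $\zeta\in\R^2$, define
$$
w=\Big(\frac{p^2}{1+t25^{-p}},\ u-g,\ \frac{\epsilon d\,\zeta}{t\,100^{2p}}\Big),\qquad v=tA^2w=(v_0,\ g,\ \epsilon d\,\zeta).
$$
Here $0\le v_0\le p^225^{-p}$, and the first coordinate of $w$ equals $p^2-v_0$. The number $\|Aw\|$ does not depend on $\zeta$ and is $O(4^p)$. It is at least $\theta\|A(p^2,u,0)\|$, by Lemma~\ref{lem:simplex} and $t\le1-\theta$. So we can choose $z(u)\in\R^2$, independently of $\zeta$, such that $x(u):=(p^2,u,z(u))$ satisfies
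\begin{equation}\label{eq:res}
\|Aw\|=\theta\|Ax(u)\|.
\end{equation}
This forces $\|z(u)\|=O(25^{-p})$. Let $\Sigma_0\subset\Sigma$ be a finite $25^{-p}$-net of $\Sigma$, and put $\mathcal N=\{x(u):u\in\Sigma_0\}$.

\emph{The steps.} Fix $u\in\Sigma_0$ and $x=x(u)$. The point $u-g+p^{-1}(\sum_ig_i)(1,\dots,1)$ lies in $\Sigma$. Choose $u_+\in\Sigma_0$ within $25^{-p}$ of it, and put $S=x(u_+)-x$. By Lemma~\ref{lem:simplex}, the vector added to $u-g$ has norm $\epsilon\sum_i g_i=O(\epsilon d)$, and $p^425^{-p}=O(\epsilon d)$. Consequently, uniformly in $\zeta$,
\begin{equation}\label{eq:close}
\text{each of $-S$, $v$ and $x-w$ equals }(0,g,0)+O(\epsilon d).
\end{equation}
In particular $\lambda:=\|S\|^2/\ip v{x-w}=1+O(\epsilon)$, and $\lambda$ is continuous in $\zeta$. The first coordinate of $S$ is zero and $v_0p^2=O(d)$, so $\ip Sx$ and $\ip vx$ are $O(d)$. Hence
$$
\ip Sx+\lambda\ip v{x+\epsilon p^2\mathbf e}=\lambda pd\,\zeta_1+O(d).
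$$
This continuous function of $\zeta$ changes sign on the unit circle. Fix a zero $\zeta$ and put $\tilde v=\lambda v$. Then
\begin{equation}\label{eq:comp}
\ip Sx+\ip{\tilde v}{x+\epsilon p^2\mathbf e}=0,\qquad \|S\|^2+\ip{\tilde v}{w-x}=0 .
\end{equation}

\emph{The matrices.} Define a linear map $V$ by $Vx=\epsilon p^2\mathbf e$, $VS=w-x-S$, and $V=0$ on $\{x,S\}^\perp$. The cosine of the angle between $x$ and $S$ is $O(p^{-2})$, so \eqref{eq:close} gives $\|V\|=O(\epsilon)$. The vector $b=S+(I+V)^T\tilde v$ has norm $O(\epsilon d)$, and by \eqref{eq:comp} it is orthogonal to $x$ and $S$. Therefore $J_x=I+V-\tilde vb^T/\|\tilde v\|^2$ satisfies $\|J_x-I\|=O(\epsilon)$ and
$$
J_xx=x+\epsilon p^2\mathbf e,\qquad x+J_xS=w,\qquad S=-J_x^T\tilde v=-\lambda t\,(AJ_x)^TAw .
$$
By \eqref{eq:res} and Lemma~\ref{lem:kkt}, $S$ is the shortest admissible step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cyc}]
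Fix a smooth function $\beta$ on $[0,\infty)$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Fix also a smooth $\psi$ with compact support in $(1/2,2)$, $\psi(1)=0$ and $\psi'(1)=1$. Write each $x\in\mathcal N$ as $(p^2,\xi_x)$, and choose $h\in(0,1]$ so that the balls $B[\xi_x,h]$ are disjoint. The map
$$
W(\xi)=\sum_{x\in\mathcal N}\beta(\|\xi-\xi_x\|/h)\,(J_x-I)(0,\xi-\xi_x)
$$
is smooth and supported in $B[0,3]$, and $W$ and $W'$ are $O(\epsilon)$. With $a=s/p^2$ and $\eta=\xi/a$, define
$$
G(s,\xi)=(s,\xi)+\epsilon p^2\psi(a)\mathbf e+\psi'(a)W(\eta),
$$
where the last two terms are zero for $a\le1/2$. Then
\begin{equation}\label{eq:der}
(G'(s,\xi)-I)(\dot s,\dot\xi)=\Big[\epsilon\psi'(a)\mathbf e+\frac{\psi''(a)}{p^2}W(\eta)-\frac{\psi'(a)}{p^2a}W'(\eta)\eta\Big]\dot s+\frac{\psi'(a)}aW'(\eta)\dot\xi .
\end{equation}
For $x\in\mathcal N$ we have $G(x)=x$. Moreover $G'(x)$ agrees with $J_x$ on $x$ and on all vectors $(0,\dot\xi)$, so $G'(x)=J_x$.

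By \eqref{eq:der}, $\|G'-I\|=O(\epsilon)$ everywhere, so $0$ is the only zero of $G$. Along a ray from the origin with $s>0$, the point $\eta$ is constant and $a$ changes at rate at most $p^{-2}$. So $G'$ is $O(\epsilon/p^2)$-Lipschitz along every ray from the origin. Also $G'=I$ on $B[0,p^2/2]$.

Let $\mu=p^2/(2r)$ and $F(x)=\mu^{-1}AG(\mu x)$, so that $F'(0)=A$. The map $A^{-1}F'$ is constant on $B[0,r]$ and is $(C\epsilon/r)$-Lipschitz along rays, with $C$ depending only on $\theta$. By {\bf h1} and {\bf h2},
$$
f'(t_2)-f'(t_1)\ge\frac{f'(r)+1}{r}(t_2-t_1)\ge\frac{C\epsilon}{r}(t_2-t_1),\qquad r\le t_1\le t_2<R .
$$
Since $f'$ is increasing, \eqref{eq:maj} follows.

By Lemma~\ref{lem:nodes}, the method maps the finite set $\mu^{-1}\mathcal N\subset B(0,3r)\setminus\{0\}$ into itself, which proves {\bf i}. On this set $F(x)=Ax$ and $\|F'(x)^{-1}A-I\|=O(\epsilon)$. After enlarging $C$, this proves {\bf ii}.
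\end{proof}

\begin{remark}
For large $p$ we have $\|G'-I\|\le1/4$ everywhere. So the exact Newton method for this $F$ reduces the error by a factor of at most $2/3$ at every point, and it converges globally.
\end{remark}

\section{Special cases}\label{sec:spec}
Condition \eqref{eq:maj} controls $F'$ only along rays from $x_*$. The Lipschitz and Smale conditions control it in all directions, and the radius is then much larger than Theorem~\ref{th:maj} predicts.

\subsection{Convergence under the affine invariant Lipschitz condition}\label{sec:lip}

\begin{theorem}\label{th:lip}
Let $F(x_*)=0$ with $F'(x_*)$ invertible. Suppose that $B(x_*,\kappa)\subset\Omega$ and
\begin{equation}\label{eq:lip}
\|F'(x_*)^{-1}[F'(x)-F'(y)]\|\le K\|x-y\|,\qquad x,y\in B(x_*,\kappa).
\end{equation}
With $m$ as in \eqref{eq:m}, put
$$
\sigma:=\min\Big\{\frac\kappa5,\ \frac{10^{-5}}{K\log_2(2m)}\Big\}.
$$
If $x_0\in B(x_*,\sigma)$, $B_k=F'(x_k)$ and $0\le\theta_k\le\theta<1$, then the sequence \eqref{eq:method} is well defined, satisfies $\|x_k-x_*\|\le2\|x_0-x_*\|$, and converges to $x_*$.
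\end{theorem}

For the rest of this subsection we assume these hypotheses and use \eqref{eq:not} with $Q=F'(0)$. Let $r=\|x_0\|$, $\ell=\log_2(2m)\ge1$ and $Z=B[0,5r]$. Then $Kr\ell\le10^{-5}$, and on $Z$ we have $\|G'\|\le11/10$ and $\|(G')^{-1}\|\le10/9$. Define
$$
d_k=\|S_k\|^2+2\ip{v_k}{w_k},\qquad D(a,b)=\sum_{k=a}^{b-1}d_k,\qquad \Delta(a,b)=\operatorname{diam}\{x_a,\dots,x_b\}.
$$
By \eqref{eq:not} and \eqref{eq:alt},
\begin{equation}\label{eq:dk}
\|S_k\|^2\le d_k=\|J_k^{-1}G(x_k)\|^2-\|J_k^{-1}w_k\|^2 .
\end{equation}
For $w\in\R^n$, let $N_w(x)=x+G'(x)^{-1}(w-G(x))$ be the Newton map of the equation $G(x)=w$.

\begin{lemma}\label{lem:newton}
If $x_k\in Z$, then for all $w,y\in\R^n$,
\begin{equation}\label{eq:id}
\|x_k-y\|^2-\|x_{k+1}-y\|^2=d_k-2\ip{v_k}w-2\ip{S_k}{N_w(x_k)-y}.
\end{equation}
If $x,y\in Z$, $\|x-y\|\le h$ and $\|N_w(x)-x\|\le h$, then $\|N_w(x)-N_w(y)\|\le2Kh\|x-y\|$.
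\end{lemma}
\begin{proof}
The left side of \eqref{eq:id} is $\|S_k\|^2+2\ip{S_k}{y-x_{k+1}}$. Since $N_w(x_k)-x_{k+1}=J_k^{-1}(w-w_k)$, we have $\ip{S_k}{N_w(x_k)-x_{k+1}}=\ip{v_k}{w_k-w}$. This gives \eqref{eq:id}. The second claim follows from
$$
G'(y)(N_w(x)-N_w(y))=(G'(y)-G'(x))(N_w(x)-x)+[G(y)+G'(y)(x-y)-G(x)],
$$
whose right side has norm at most $\frac32Kh\|x-y\|$.
\end{proof}

The sum over $k$ of the last term in \eqref{eq:id} is a discrete line integral along the orbit. We estimate it by subdivision, as in the theory of Young integrals \cite{Yo}. We are in the borderline case of that theory, where every level of subdivision contributes equally. Lemma~\ref{lem:len} allows us to stop after about $2\log_2m$ levels.

\begin{lemma}\label{lem:young}
Suppose that $x_a,\dots,x_b\in Z$, that $D(a,b)\le9r^2$, and that $\Delta(i,j)\le5\sqrt{D(i,j)}$ for $a\le i\le j\le b$. If $\phi:\{x_a,\dots,x_b\}\to\R^n$ is $\Lambda$-Lipschitz, then
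$$
\Big|\sum_{k=a}^{b-1}\ip{S_k}{\phi(x_k)-\phi(x_a)}\Big|\le320\,\ell\Lambda D(a,b).
$$
\end{lemma}
\begin{proof}
Write $D=D(a,b)$. Given an interval of indices $[i,j]$ with $i<j$, let $c$ be the largest index in $[i,j-1]$ with $D(i,c)\le D(i,j)/2$. Then also $D(c+1,j)\le D(i,j)/2$. We split $[i,j]$ into $[i,c]$ and $[c+1,j]$, removing the step $S_c$. Start with $[a,b]$, repeat the splitting, and discard one-point intervals. Generation $g$ consists of at most $2^g$ disjoint intervals, each with $D(i,j)\le2^{-g}D$. Fewer than $2^g$ steps have been removed to reach it.

Fix $g$ with $m\le2^g<2m$, so $g<\ell$. An interval $[i,j]$ of generation $g$ has $\Delta(i,j)\le5\sqrt{D/m}\le15r/\sqrt m$. On the convex hull of $x_i,\dots,x_j$ we therefore have
$$
\|F'(x_i)^{-1}F'(x)-I\|\le\frac{10}9\cdot\frac{15Kr}{\sqrt m}\le\frac1{20\sqrt m}.
$$
Also $\cond(PF'(x_i))\le2\chi$. By Lemma~\ref{lem:len} with $Q=F'(x_i)$, the steps of this interval have total length at most $25\sqrt D$. Each removed step has length at most $\sqrt D$, by \eqref{eq:dk}. Hence
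\begin{equation}\label{eq:length}
\sum_{k=a}^{b-1}\|S_k\|\le52m\sqrt D .
\end{equation}

Let $Y(i,j)=\sum_{k=i}^{j-1}\ip{S_k}{\phi(x_k)-\phi(x_i)}$. At each splitting,
$$
Y(i,j)-Y(i,c)-Y(c+1,j)=\ip{S_c}{\phi(x_c)-\phi(x_i)}+\ip{x_j-x_{c+1}}{\phi(x_{c+1})-\phi(x_i)}.
$$
This has modulus at most $30\Lambda D(i,j)$. So $Y(a,b)$ differs by at most $60g\Lambda D$ from the sum of the $Y(i,j)$ over generation $2g$. In that generation $\Delta(i,j)\le5\sqrt D/m$. By \eqref{eq:length}, the sum has modulus at most $260\Lambda D$. Finally, $60g+260\le320\ell$.
\end{proof}

The next lemma shows that the hypothesis on the diameters holds automatically. The residuals need not decrease, so we compare with an index where the residual is least, a device used in \cite{HNS}.

\begin{lemma}\label{lem:diam}
If $x_a,\dots,x_b\in Z$ and $D(a,b)\le9r^2$, then $\Delta(a,b)\le4\sqrt{D(a,b)}$.
\end{lemma}
\begin{proof}
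We use induction on $b-a$, the case $a=b$ being trivial. Write $D=D(a,b)$. The claim holds for all proper subintervals, and so $\Delta(a,b)\le\Delta(a,b-1)+\|S_{b-1}\|\le5\sqrt D$. Thus Lemma~\ref{lem:young} applies to $[a,b]$ and to its subintervals.

Choose $c\in[a,b-1]$ that minimizes $\|Aw_c\|$, and put $w=w_c$ and $y=x_{c+1}$. For $a\le k<b$, \eqref{eq:alt} and the Cauchy--Schwarz inequality give $|\ip{v_k}w|\le\ip{v_k}{w_k}$. (If $w_k=0$, then $w=0$.) Hence
\begin{equation}\label{eq:two}
0\le d_k-2\ip{v_k}w\le2d_k .
\end{equation}
For $a\le k\le b$ we have $\|w-G(x_k)\|\le\|G(x_c)-G(x_k)\|+\|J_cS_c\|\le22r$, so $\|N_w(x_k)-x_k\|\le25r$. By Lemma~\ref{lem:newton}, $\phi=N_w-y$ is $50Kr$-Lipschitz on $\{x_a,\dots,x_b\}$. Moreover $\phi(x_c)=0$. For $a\le i\le j\le b$, Lemma~\ref{lem:young} now gives
$$
\Big|\sum_{k=i}^{j-1}\ip{S_k}{\phi(x_k)}\Big|\le50Kr\big(320\ell D+\Delta(a,b)^2\big)\le50\cdot345\,Kr\ell D\le D .
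$$
Sum \eqref{eq:id} between an arbitrary index $i\in[a,b]$ and $c+1$, and use \eqref{eq:two}. We get $\|x_i-y\|^2\le4D$, so $\Delta(a,b)\le4\sqrt D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lip}]
We show by induction that $\|x_b\|\le2r$ and $D(0,b)\le2r^2$. This is clear for $b=0$. Assume it for all indices smaller than $b$. By \eqref{eq:dk}, $\|S_{b-1}\|^2\le d_{b-1}\le(22r/9)^2\le6r^2$. Hence $x_b\in Z$ and $D(0,b)\le8r^2$. By Lemma~\ref{lem:diam}, we may apply Lemma~\ref{lem:young} on $[0,b]$.

By Lemma~\ref{lem:newton} with $h=10r$, the map $N_0$ is $20Kr$-Lipschitz on $Z$, and $N_0(0)=0$. Summing \eqref{eq:id} with $w=y=0$, we obtain
\begin{align*}
\|x_b\|^2+D(0,b)&=r^2+2\sum_{k<b}\ip{S_k}{N_0(x_k)}\\
&\le r^2+40Kr\big(320\ell D(0,b)+6r^2\big)\le1.01r^2+0.13D(0,b).
\end{align*}
This completes the induction. In particular $\sum_k\|S_k\|^2\le2r^2$. By \eqref{eq:basic}, $G(x_k)\to0$, and so $x_k\to0$.
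\end{proof}

\subsection{Optimality under the affine invariant Lipschitz condition}\label{sec:quad}
The logarithm in Theorem~\ref{th:lip} is needed even for quadratic equations.

\begin{theorem}\label{th:quad}
For each $\theta\in(0,1)$ there are constants $C$ and $p_0$ with the following property. For every integer $p\ge p_0$ and every $K>0$ there is a quadratic polynomial map $F:\R^{p^2+1}\to\R^{p^2+1}$ with $F(0)=0$ and $\log_2\cond F'(0)\le Cp^2$, satisfying \eqref{eq:lip} with $x_*=0$ and $\kappa=\infty$, and there is a point $x_0$ with
$$
\|x_0\|\le\frac C{K\log p},
$$
such that method \eqref{eq:method} with $P=I$, $B_k=F'(x_k)$ and $\theta_k\equiv\theta$ reaches a zero of $F$ different from $0$ after $p^2$ steps.
\end{theorem}

We first construct an orbit of a linear problem whose steps are uniformly linearly independent and grow slowly. We then place it in a hyperplane at distance $1$ from the solution, and add a small quadratic term that keeps the method in this hyperplane.

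In this subsection $C$ denotes positive constants that depend only on $\theta$. For $p\ge2$ put
$$
N=p^2,\qquad q=\exp(1/p),\qquad \nu=(q/\theta)^2,\qquad \alpha=\log(1/\theta)/\log\nu .
$$
Then $\nu$ stays in a compact subset of $(1,\infty)$, and $\alpha\in[\alpha_0,1/2]$ for some $\alpha_0=\alpha_0(\theta)>0$. We work in the real Hilbert space $L^2((0,\infty),d\lambda/\lambda)$, with $E$ and $M$ as in Proposition~\ref{pr:ram}.

\begin{lemma}\label{lem:riesz}
For $\beta\in[\alpha_0,1]$ and $k\in\mathbb Z$, let $\varphi^\beta_k(\lambda)=(\nu^k\lambda)^\beta E(\nu^k\lambda)$. For all finitely supported real sequences $(c_k)$,
$$
C^{-1}\sum_kc_k^2\le\Big\|\sum_kc_k\varphi_k^\beta\Big\|^2\le C\sum_kc_k^2 .
$$
Moreover, $\sum_j|\ip{\varphi^\beta_j}{\varphi^\beta_k}|\le C$ for every $k$.
\end{lemma}
\begin{proof}
We have $0<\varphi_0^\beta(\lambda)\le C\min\{\lambda^{\alpha_0},\lambda^{-1}\}$. Hence $\sum_j\varphi_j^\beta\le C$ and $\int\varphi_k^\beta\,d\lambda/\lambda\le C$. This bounds the row sums of the Gram matrix, and so also its norm. By Plancherel's theorem in the variable $\log\lambda$,
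$$
\Big\|\sum_kc_k\varphi_k^\beta\Big\|^2=\frac1{2\pi}\int_{\R}\Big|\sum_kc_k\nu^{-\mathrm ikt}\Big|^2|M(\beta+\mathrm it)|^2dt
\ge\frac{\sum_kc_k^2}{\log\nu}\min_{|t|\le\pi/\log\nu}|M(\beta+\mathrm it)|^2 .
$$
By Proposition~\ref{pr:ram}, $M(\beta+\mathrm it)\ne0$ in this range if $\beta+\mathrm it\ne1$. Clearly also $M(1)>0$. The integral defining $M$ is continuous in $(\nu,\beta,t)$, so compactness gives a uniform lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:quad}]
\emph{The linear orbit.} Define
$$
y_k=\frac{\nu}{qp}\,\lambda^\alpha E(\nu^k\lambda)=\frac{\nu}{qp}\,\theta^k\varphi_k^\alpha,\qquad S_k=-\nu^k\sqrt\lambda\,y_{k+1}.
$$
Since $\theta\sqrt\nu=q$, we have $S_k=h_ke_k$ with $h_k=q^k/p$ and $e_k=-\varphi_{k+1}^{\alpha+1/2}$. The identity $E(\lambda)=(1+\lambda)E(\nu\lambda)$ and the dilation invariance of the measure give
\begin{equation}\label{eq:lin}
y_k+\sqrt\lambda\,S_k=y_{k+1},\qquad \|y_{k+1}\|=\theta\|y_k\|.
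\end{equation}
Let $U=\operatorname{span}\{e_0,\dots,e_{N-1}\}$, $X=\R\times U$ and $Y=\operatorname{span}\{y_0,\dots,y_N\}$. By Lemma~\ref{lem:riesz}, $X$ and $Y$ are Euclidean spaces of dimension $N+1$. We identify each isometrically with $\R^{N+1}$, and we identify $U$ with $\{0\}\times U$. Put
$$
x_k=\Big(1,\sum_{j<k}S_j\Big)\quad(0\le k\le N),\qquad A(s,u)=sy_0+\sqrt\lambda\,u .
$$
By \eqref{eq:lin}, $Ax_k=y_k$, so $A:X\to Y$ is invertible.

Write a general point of $X$ as $x=(s,\sum_j\xi_je_j)$. If $x=\sum_kc_kx_k$, then $s=\sum_kc_k$ and $\xi_j=h_j\sum_{k>j}c_k$, where $1/p\le h_j\le\exp(p)$. By Lemma~\ref{lem:riesz}, both $\|x\|$ and $\|Ax\|$ are within a factor $\exp(CN)$ of $(\sum_kc_k^2)^{1/2}$. Hence $\log_2\cond A\le CN$.

\emph{The quadratic term.} For $k<N$ let
$$
b_k=\nu^k\ip{y_k}{y_{k+1}}+\ip{x_k}{S_k}.
$$
Since $\nu\theta^2=q^2$ and $h_j\le h_k$ for $j<k$, Lemma~\ref{lem:riesz} gives $0\le b_k\le Ch_k^2$. For $k\ge p$,
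$$
H_k:=\sum_{j<k}\frac{h_j}{k-j}\ge\frac{h_k}3\sum_{i=1}^p\frac1i\ge\frac{h_k\log p}3 .
$$
Define a linear map $T:X\to U$ by
$$
\ip{Tx}{e_k}=\frac{b_k}{h_k}\,s\quad(0\le k<p),\qquad
\ip{Tx}{e_k}=\frac{b_k}{h_kH_k}\sum_{j\ne k}\frac{\xi_j}{k-j}\quad(p\le k<N).
$$
By construction,
\begin{equation}\label{eq:T}
\ip{Tx_k}{S_k}=b_k,\qquad 0\le k<N .
\end{equation}
We have $\sum_{k<p}(b_k/h_k)^2\le C/p$ and $b_k/(h_kH_k)\le C/\log p$. The lower bound in Lemma~\ref{lem:riesz} implies that $\sum_j\xi_j^2\le C\|x\|^2$, and that $\|u\|^2\le C\sum_k\ip u{e_k}^2$ for $u\in U$. So Proposition~\ref{pr:hil} yields $\|T\|\le C/\log p$. (We are using the classical fact that triangular truncation increases the norm of Hilbert's matrix by a logarithm; see \cite{KP}.)

\emph{The map.} Let
$$
G(x)=x+(s-1)Tx-(\xi_{N-1}/h_{N-1})^2x_N,\qquad F=AG .
$$
Then $F(0)=F(x_N)=0$ and $G'(0)=I-T$. Since $\|x_N\|\le1+CNh_{N-1}$ and $h_{N-1}\ge\exp(p-1)/p$,
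$$
\|G''\|\le2\|T\|+C\|x_N\|/h_{N-1}^2\le C/\log p .
$$
For large $p$ we have $\|T\|\le1/2$. Then $\cond F'(0)\le3\cond A$, and \eqref{eq:lip} holds everywhere with the constant $K_0=C/\log p$.

\emph{The iterates.} Let $k<N$. At $x_k$ we have $s=1$ and $\xi_{N-1}=0$. So $F(x_k)=y_k$, and $L=F'(x_k)$ is the invertible map $L(s,u)=A(s,u+sTx_k)$. By \eqref{eq:lin}, $F(x_k)+LS_k=y_{k+1}$, which has norm $\theta\|F(x_k)\|$. We claim that
$$
\ip{S_k}x=-\nu^k\ip{y_{k+1}}{Lx}\qquad\text{for all }x\in X .
$$
For $x\in U$ this is the definition of $S_k$. For $x=x_k$ the right side is $-\nu^k\ip{y_{k+1}}{y_k}+\ip{S_k}{Tx_k}$, which equals $\ip{S_k}{x_k}$ by \eqref{eq:T}. Since $U$ and $x_k$ span $X$, the claim follows. By Lemma~\ref{lem:kkt}, $S_k$ is the shortest admissible step at $x_k$.

Thus the method goes from $x_0$, which has norm $1$, to the zero $x_N\ne0$. To finish, replace $F(x)$ by $F(Kx/K_0)$ and $x_k$ by $K_0x_k/K$.
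\end{proof}

\subsection{Smale's condition and the order of the optimal radii}
For analytic $F$, Smale's condition with constant $\gamma>0$ reads
\begin{equation}\label{eq:smale}
\|F'(x_*)^{-1}F^{(j)}(x_*)/j!\|\le\gamma^{j-1},\qquad j\ge2 .
\end{equation}
Fix $n$, $\chi$ and $\theta\in(0,1)$. Consider all $F:\R^n\to\R^n$, $x_*$ and $P$ with $F(x_*)=0$ and $\cond(PF'(x_*))\le\chi$ that satisfy \eqref{eq:maj}. Let $r_f$ be the supremum of the numbers $r$ such that, for all of them, method \eqref{eq:method} with $B_k=F'(x_k)$ and $\theta_k\equiv\theta$ is well defined and converges to $x_*$ from every point of $B(x_*,r)$. Define $r_K$ in the same way using \eqref{eq:lip} with $\kappa=\infty$, and $r_\gamma$ using \eqref{eq:smale}.

\begin{corollary}\label{cor:order}
For all sufficiently large $m$, up to factors that depend only on $\theta$,
$$
r_f\asymp(f'+1)^{-1}\Big(\frac1{\sqrt m}\Big),\qquad r_K\asymp\frac1{K\log m},\qquad r_\gamma\asymp\frac1{\gamma\log m}.
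$$
\end{corollary}
\begin{proof}
The inverse function $(f'+1)^{-1}$ is increasing and concave, and it vanishes at $0$. So multiplying its argument by $C\ge1$ multiplies its value by at most $C$. The lower bounds for $r_f$ and $r_K$ now follow from Theorems~\ref{th:maj} and~\ref{th:lip}. Under \eqref{eq:smale}, the Taylor series gives
$$
\|F'(x_*)^{-1}F''(x)\|\le2\gamma/(1-\gamma\|x-x_*\|)^3,\qquad x\in B(x_*,1/\gamma);
$$
see \cite[Section 3.2]{FG}. So Theorem~\ref{th:lip} applies with $K=16\gamma$ and $\kappa=1/(2\gamma)$, and it gives the lower bound for $r_\gamma$.

The maps in Theorems~\ref{th:cyc} and~\ref{th:quad} extend to any larger dimension by $(x,x')\mapsto(F(x),\|F'(0)\|x')$. This preserves the hypotheses, the condition number, and the orbits with $x'=0$. For $r_f$, apply Theorem~\ref{th:cyc} with $p=\lfloor(m-3)/9\rfloor$, for which $p+3\le n$ and $500^p\le\chi$. For $r_K$, apply Theorem~\ref{th:quad} with the largest $p$ such that $\max\{1,C\}p^2\le m-2$. Then $\log p\asymp\log m$. Finally, a quadratic map that satisfies \eqref{eq:lip} with $K=2\gamma$ satisfies \eqref{eq:smale}. This gives the upper bound for $r_\gamma$.
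\end{proof}

\section{Final remarks}\label{sec:fin}
Theorems~\ref{th:maj} and~\ref{th:lip} also apply to every Levenberg--Marquardt iteration
$$
S_k=-(L_k^TL_k+\alpha_kI)^{-1}L_k^TPF(x_k),\qquad L_k=PB_k,
$$
with bounded damping parameters $\alpha_k\ge0$. Indeed, by Lemma~\ref{lem:kkt} this is the step \eqref{eq:method} for some $\theta_k\le\alpha_k/(\alpha_k+\|L_k^{-1}\|^{-2})$, and $\|L_k^{-1}\|\le2\|(PF'(x_*))^{-1}\|$ on the balls used in the proofs. So the radii do not depend on the rule that selects the damping.

We have determined orders of magnitude and have not tried to optimize the constants. When \eqref{eq:small} holds with $\vartheta$ away from $1$, the radius in \cite{FG} is the better one. That result also allows arbitrary norms and variable preconditioners, whereas our proofs use the Euclidean norm and a fixed $P$.

The optimality of the step enters through \eqref{eq:alt}. Truncated Krylov methods for the normal equations produce short steps, but they do not satisfy \eqref{eq:alt} in general. We do not know whether the orders in Corollary~\ref{cor:order} hold for them.

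\end{document}
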